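# Shaping on Causal Graphs: Optimality-Preserving Rewards as Retimings

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dynamics are unknown, potential shaping is the only term that can be added to every reward function without changing optimal policies. In large environments, however, we often know which state variables influence which others, without knowing how. We determine which terms preserve optimality under this kind of knowledge. For every dynamic Bayesian network on real-valued variables, a continuous term does so if and only if it is the sum of a reward on exogenous variables and finitely many *retimings*, which exchange a random payment for an equally distributed one. Potential shaping is the simplest retiming, and independent noise in the state creates others. For arbitrary domains, including binary ones, and networks without simultaneous edges, we prove that potential shaping is the only optimality-preserving term exactly when the action is an ancestor of every variable. Finally, we give a canonicalization whose norm, for persistent real-valued variables, matches worst-case regret up to factors that depend only on the discount and the causal depth.

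## 1 Introduction

Designing, learning and comparing reward functions all require knowing which changes to a reward are harmless. The answer depends on what is known about the environment. Ng, Harada, and Russell (1999) showed that if nothing is known, the harmless additive changes are exactly the potential shapings. Jenner, van Hoof, and Gleave (2022) showed that this usually remains true when certain transitions are known to be impossible. They asked how much further the assumptions can be weakened, and in which situations other transformations become available.

Both results rely on choosing the next state separately at each state-action pair. Structured environments do not offer this freedom. Their states consist of many variables, each updated from a few others by a mechanism that is the same at every step. Changing one entry of one mechanism changes the dynamics at exponentially many states. A family of such dynamics can have only $O(\log|\mathcal S|)$ parameters, and the existing necessity theorems say nothing about it.

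This paper answers the question when the causal graph is known and the mechanisms are not. The main idea is to view potential shaping as a change in the time at which a payment is made. A causal graph can guarantee that other pairs of payments have equal distributions too, and each such guarantee gives a shaping term. We call these terms *retimings*. For continuous rewards on real variables, we prove that retimings and rewards the agent cannot influence account for everything.

The results occupy two sections. Section 4 defines retimings and proves the classifications in Table 1. Section 5 uses them to canonicalize rewards and to estimate worst-case regret. All proofs are in the appendices.

| Variables and rewards | Causal graph | Optimality-preserving terms | Result |
|---|---|---|---|
| Real, continuous rewards | Arbitrary | Retimings + exogenous | Theorem 1 |
| Real, continuous rewards | Every variable has a parent | Gradients + exogenous | Corollary 2 |
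| Arbitrary | Exogenous variables persistent | Gradients + exogenous | Theorem 3 |
| Finite, with forbidden moves | All variables persistent | Gradients + exogenous | Theorem 5 |

*Table 1: Overview. The last two rows assume that there are no simultaneous edges.*

## 2 Related work

**Potential shaping.** The closest results are the two necessity theorems above. The one by Jenner, van Hoof, and Gleave covers all dynamics supported on a transition graph with "distinguishing actions". We adopt their notion of an optimality-preserving reward and their gradient notation. Later work describes reward ambiguity in a fixed environment (Skalse et al. 2023) or in finitely many (Cao, Cohen, and Szpruch 2021; Rolland et al. 2022). Lidayan, Dennis, and Russell (2024) prove a necessity theorem for history-dependent shaping. None of these classifies the terms that preserve optimality for all mechanisms on a causal graph.

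**Causal structure.** Dynamic Bayesian networks are a standard model of large MDPs (Dean and Kanazawa 1989; Kearns and Koller 1999). Dietterich, Trimponias, and Chen (2018) and Trimponias and Dietterich (2023) show that exogenous rewards can be removed without changing optimal policies. Rolland et al. (2022) observe that exogenous variables obstruct reward identification. Our results supply the converse, by determining what else can be removed. Graphical criteria that hold for all mechanisms also appear in the study of agent incentives (Everitt et al. 2021), and Corollary 4 resembles the accessibility condition of structural controllability (Lin 1974).

The proof of Theorem 1 uses the anchored decomposition of a multivariate function (see Kuo et al. 2010). Its passage from sums over graph homomorphisms to isomorphisms follows an idea of Lovász (1967).

**Reward distances.** Gleave et al. (2021) compare rewards after canonicalizing them, and Skalse et al. (2024) obtain two-sided regret bounds in a fixed environment. Section 5 follows this approach for a causal family of environments.

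## 3 Preliminaries

### 3.1 Markov decision processes

An MDP consists of a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, dynamics $P$, an initial distribution $\mu$, a discount factor $\gamma$, and a reward function $R(s,a,s')$. Throughout, $|\mathcal A|\ge2$ and $0<\gamma<1$. Rewards and potentials are bounded and measurable.

The return of a trajectory $\tau$ is $\int_\tau R=\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})$. We write $J_R(\pi)$ for the expected return of a stationary policy $\pi$, and call $\pi$ optimal if it maximizes $J_R$.

### 3.2 Potential shaping

The *gradient* of a potential $\Phi:\mathcal S\to\mathbb R$ is
$$(\operatorname{grad}\Phi)(s,a,s')=\gamma\Phi(s')-\Phi(s).$$
Its return is $-\Phi(s_0)$ on every trajectory, so adding it never changes optimal policies.

A reward $F$ is *optimality-preserving* for a family of dynamics if $R$ and $R+F$ have the same optimal policies for every $P$ in the family, every $\mu$, and every $R$. Such rewards form a vector space (Lemma 7).

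## 4 Shaping with causal knowledge

### 4.1 Causal graphs

Let $\mathcal S=\prod_{i\in I}X_i$, where $I$ is a finite set of variables and each domain $X_i$ has at least two elements. For $t\ge0$, the vertex $(i,t)$ represents variable $i$ at time $t$, and $(*,t)$ represents the action $a_t$.

**Definition.** A *causal graph* specifies the parents of each $(i,t+1)$, in the same way for all $t\ge0$. Possible parents are $(*,t)$, the vertices $(j,t)$, and the vertices $(j,t+1)$. Edges of the last kind are *simultaneous* and must not form a cycle. Action vertices and vertices at time $0$ have no parents.

A *mechanism* $\theta_i$ is a probability kernel from the values of these parents to $X_i$. It does not depend on $t$, and it may ignore some parents. Dynamics are *compatible* with the graph if they draw each variable from its mechanism, using independent randomness. From now on, "optimality-preserving" refers to the family of all compatible dynamics.

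The *depth* $d(i)$ is the least $t$ for which $(*,0)$ is an ancestor of $(i,t)$, or $\infty$ if there is no such $t$. A variable is

- *endogenous* if its depth is finite, and *exogenous* otherwise;
- *persistent* if $(i,t)$ is a parent of $(i,t+1)$;
- a *noise variable* if it has no parents.

We write $s=(x,y)$, with $x$ exogenous and $y$ endogenous. An *exogenous reward* is a function $G(x,x')$. It is optimality-preserving because no policy affects the distribution of $x_0,x_1,\dots$.

### 4.2 Retimings

Gradients and exogenous rewards are not the only possibilities. Consider a game like Tetris. The next board $b'$ depends on the board $b$, the current piece $p$, and the action. Pieces are drawn independently from an unknown distribution. For any bounded $g$, let
$$F=g(b,p')-g(b,p).\tag{1}$$
For $t\ge1$, the pieces $p_t$ and $p_{t+1}$ are both fresh draws, independent of $b_t$. So $F$ has mean zero under every policy. At $t=0$ its mean does not depend on the action. Thus $F$ is optimality-preserving, although it does not telescope and depends on a variable that the agent controls.

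To generalize this example, regard a transition $z=(s,s')$ as an assignment of values to the *window* $W=I\times\{0,1\}$. Call $M\subseteq W$ *active* if it contains a copy of an endogenous variable. Its *lag* is
$$\ell(M)=\min_{(i,t)\in M}\big(d(i)-t\big)\ge0.$$
This is the first step at which an action can influence the coordinates in $M$. Let $M^*=M+\ell(M)$, where addition shifts time.

The *history* $H(M)$ is the subgraph formed by $M^*$ and all its ancestors. Its only action vertex is $(*,0)$.

**Definition.** A *matching* $\phi:M\to N$ between active sets is a graph isomorphism $H(M)\to H(N)$ that

1. acts on each connected component as a time shift,
2. maps the vertices at time $0$ onto the vertices at time $0$, and
3. maps $M^*$ onto $N^*$.

We also write $\phi$ for the induced bijection $M\to N$.

Components are taken without regard to edge direction. A matching fixes every component connected to the initial state or action, and may move the others. Compositions and inverses of matchings are matchings.

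**Definition.** Let $\phi:M\to N$ be a matching and $f$ a bounded measurable function of the coordinates in $M$. The associated *retiming* is the reward
$$z\ \longmapsto\ \gamma^{-\ell(M)}f(z|_M)-\gamma^{-\ell(N)}f(z\circ\phi).\tag{2}$$

Taking $M=I\times\{1\}$ and $N=I\times\{0\}$ gives $M^*=N^*$, and (2) becomes $\operatorname{grad}(f/\gamma)$. Taking $M=\{(b,0),(p,1)\}$ and $N=\{(b,0),(p,0)\}$ gives (1).

The two effects can be combined. If $p$ is a noise variable without children and $2\le d(i)<\infty$, then $g(p,p')\big(\gamma\Phi(s_i')-\Phi(s_i)\big)$ is a retiming. This is potential shaping with a coefficient that changes randomly at every step.

### 4.3 The classification

Let all variables be real-valued, and let $F$ be a function of $z=(s,s')$. For $L\subseteq W$, let $z^L$ be $z$ with the coordinates outside $L$ set to zero. The *anchored components* of $F$ are
$$F_M(z)=\sum_{L\subseteq M}(-1)^{|M\setminus L|}F(z^L).$$
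By inclusion-exclusion, $F=\sum_MF_M$. This is the unique decomposition in which each $F_M$ depends only on the coordinates in $M$ and vanishes whenever one of them is zero.

**Theorem 1.** *For any causal graph on real-valued variables and any continuous reward $F$, the following are equivalent.*

1. *$F$ is optimality-preserving.*
2. *$F$ does not depend on the action, and for every active $M$ and every $z$,*
$$\sum_{N}\ \sum_{\text{matchings }\psi:N\to M}\gamma^{\ell(N)}F_N(z\circ\psi)=0.\tag{3}$$
3. *$F$ is the sum of an exogenous reward and finitely many retimings.*

Thus a condition on all mechanisms and all rewards reduces to finitely many linear identities, which can be read from the graph. The theorem also locates the source of the new shaping terms.

**Corollary 2.** *Let the variables be real-valued. If there is no noise variable, every continuous optimality-preserving reward is a gradient plus an exogenous reward. If the graph has an endogenous variable and no simultaneous edges, the absence of noise variables is also necessary for this conclusion.*

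### 4.4 Discrete variables

The proof of Theorem 1 uses distinct real numbers to tell time steps apart. A binary variable has no values to spare, and the classification can in fact fail for binary variables (Proposition 10). A different argument gives the following result for all domains.

**Theorem 3.** *Suppose that there are no simultaneous edges and every exogenous variable is persistent. For arbitrary domains, a reward is optimality-preserving if and only if it is a gradient plus an exogenous reward.*

Endogenous variables need not be persistent, and the reward need not be continuous. This gives an exact criterion for potential shaping to be the only option.

**Corollary 4.** *For any causal graph without simultaneous edges and any domains, every optimality-preserving reward is a potential shaping if and only if every variable is endogenous.*

For example, arrange $n$ binary variables in a tree below a binary action. The compatible dynamics have $2n$ parameters, whereas unrestricted dynamics have $2^{n+1}(2^n-1)$. Both families admit the same shaping terms. This remains true if each of the $2n$ parameters is known to within an arbitrarily small interval (Proposition 9).

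### 4.5 Adding a transition graph

We may also know that some moves are impossible, as when several objects move between neighboring cells of a grid. Give each variable a set $\mathcal T_i\subseteq X_i\times X_i$ of allowed moves, and require its mechanism to use only those. Rewards are then defined on the transition graph consisting of all $(s,a,s')$ with $(s_i,s_i')\in\mathcal T_i$ for every $i$.

**Theorem 5.** *Suppose that the domains are finite, all variables are persistent, and there are no simultaneous edges. Suppose that each $\mathcal T_i$ is strongly connected and contains all self-loops. Then a reward is optimality-preserving for this restricted family if and only if it is a gradient plus an exogenous reward.*

## 5 Causal reward canonicalization

When the optimality-preserving terms are gradients and exogenous rewards, a reward distance should ignore both. Fix an action $a^\circ$ and endogenous values $y^\circ$. Set $\Phi_F(s)=F(s,a^\circ,s)/(\gamma-1)$ and $\tilde F=F-\operatorname{grad}\Phi_F$, and define
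$$C(F)(s,a,s')=\tilde F(s,a,s')-\tilde F\big((x,y^\circ),a^\circ,(x',y^\circ)\big).$$

The map $C$ is linear and vanishes on gradients and exogenous rewards. Also, $F-C(F)$ is a sum of such terms. So $C$ selects one representative of each equivalence class. Evaluating it takes six evaluations of $F$, however large the state space is.

The size of $C(F)$ measures how much harm $F$ can do. Let $\operatorname{Reg}(F)$ be the supremum of $J_R(\pi')-J_R(\pi)$ over all compatible dynamics, all $\mu$ and $R$, all policies $\pi'$, and all $\pi$ that are optimal for $R+F$.

**Theorem 6.** *Suppose that all variables are real-valued and persistent, and let $D\ge1$ be the largest finite depth. Every continuous reward $F$ satisfies*
$$\frac{\gamma^D}{7}\,\|C(F)\|_\infty\ \le\ \operatorname{Reg}(F)\ \le\ \frac{2}{1-\gamma}\,\|C(F)\|_\infty.$$
*On every such graph, the coefficient on the left cannot be increased beyond $\gamma^{D-1}$.*

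## 6 Conclusion

We have determined which continuous shaping terms preserve optimal policies when only the causal graph of a real-valued system is known. Up to exogenous rewards, they are sums of retimings. Retimings other than potential shaping require noise variables in the state. For arbitrary domains and graphs without simultaneous edges, potential shaping stands alone exactly when the action reaches every variable.

Our classification for discrete variables does not cover non-persistent exogenous variables or simultaneous edges. Proposition 10 shows that each can produce terms beyond retimings, and describing all of them remains open. It would also be useful to treat systems in which some mechanisms are known exactly.

## A Additional results

### A.1 Optimality-preserving rewards

The first lemma is a variant of the characterizations given by Jenner, van Hoof, and Gleave (2022).

**Lemma 7.** *For fixed dynamics, the following are equivalent.*

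1. *$F$ is optimality-preserving.*
2. *From each initial state, all fixed action sequences have the same expected $F$-return.*
3. *Some bounded measurable $V$ satisfies $V(s)=\mathbb E[F(s,a,s')+\gamma V(s')\mid s,a]$ for all $s,a$.*

*Proof.* Assume 1, and take $R=0$ and $\mu$ concentrated on any one state. All policies are then optimal for $F$, so they share a value function $V$. The Bellman equations of the constant policies give 3.

Given 3, telescoping shows that every policy and every action sequence has expected return $V(s_0)$. This gives 1 and 2.

Given 2, let $V(s)$ be the common value. Conditioning on the first transition gives 3. ∎

Call an action-independent reward *normalized* if $F(s,s)=0$ for all $s$. Subtracting $\operatorname{grad}\Phi_F$ normalizes any action-independent $F$.

**Lemma 8.** *A reward that is optimality-preserving for a causal graph does not depend on the action. A normalized reward of the form $\operatorname{grad}\Phi+G(x,x')$ is exogenous, and it is zero if $G=0$.*

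*Proof.* If the mechanisms always output $s'$, Lemma 7 gives $F(s,a,s')=V(s)-\gamma V(s')$ for all $a$. For the second claim, setting $s'=s$ gives $(1-\gamma)\Phi(s)=G(x,x)$. ∎

**Proposition 9.** *For finite domains, a reward that is optimality-preserving on a set of mechanisms of positive Lebesgue measure is optimality-preserving for all mechanisms.*

*Proof.* Condition 3 of Lemma 7 says that all constant policies have the same value function. These functions are rational in the mechanism parameters and have no poles on the parameter polytope. If they agree on a set of positive measure, they agree everywhere. ∎

### A.2 Exceptional terms for discrete variables

**Proposition 10.** *Neither hypothesis of Theorem 3 can be dropped, even when all variables are binary and have a parent.*

*Proof.* In both examples, the action is the only parent of $u$, and $u$ is the only parent of $v$. These edges are not simultaneous, so no action influences $v_1$.

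For the first example, add exogenous variables $r$ and $w$, each with the previous value of $r$ as its only parent. Let
$$F=(w'-w)(r'-r)(\gamma v'-v).$$
Let $p$ and $q$ be the probabilities that $r$ switches from $0$ and from $1$, and put $\beta_j=\Pr(w'=1\mid r=j)$. For $t\ge1$,
$$\mathbb E[(w_{t+1}-w_t)(r_{t+1}-r_t)]=(\beta_1-\beta_0)\,\mathbb E[(r_t-r_{t-1})(r_{t+1}-r_t)]=-(\beta_1-\beta_0)pq,$$
because two consecutive switches have probability $pq$ from either value. Call this constant $\kappa$. For fixed actions, $(r,w)$ is independent of $v$. The steps $t\ge1$ therefore contribute $-\kappa\gamma\,\mathbb E v_1$ to the return. Neither this nor step $0$ depends on the actions.

For the second example, add instead a variable $c$ whose only parent is the simultaneous value of $v$. Let $F=\mathbf 1\{v=v'\}(c'-c)$. For fixed actions, its mean is zero at each step $t\ge1$ and does not depend on the actions at step $0$.

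Both rewards are optimality-preserving by Lemma 7. Both are normalized and not exogenous, so Lemma 8 rules out the form in Theorem 3. ∎

In these two graphs every retiming is a gradient, by the proof of Corollary 2 below.

## B Proofs

### B.1 Retimings

**Proof of Theorem 1.**

*3 implies 1.* It suffices to consider a retiming (2). Fix an initial state and an action sequence, and let $Z_v$ be the random value at vertex $v$. The expected return of the first term of (2) is
$$\sum_{r\ge-\ell(M)}\gamma^r\,\mathbb E f(Z|_{M^*+r}).$$
The second term has the analogous expression with $N$.

For $r<0$, the vertices involved have no action ancestors, so these summands do not depend on the actions. For $r\ge0$, condition on $(s_r,a_r)$. The law of the values on $H(M)+r$ is the product of the mechanisms at the positive-time vertices of $H(M)$. A matching preserves this product and fixes the conditioning vertices. The two summands indexed by $r$ therefore cancel, and Lemma 7 applies.

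*1 implies 2.* By Lemma 8, $F$ is action-independent. Fix an active $M$. Put $K=H(M)$, and let $K_+$ be its set of positive-time vertices. Choose distinct actions $a^0,a^1$ and pairwise distinct nonzero reals $\zeta_v$ for the state vertices $v\in K$. Put $\zeta_{(*,0)}=a^1$.

We construct mechanisms with parameters $\varepsilon_v\in[0,1/|K|]$ for $v\in K_+$. For each $v=(i,t)\in K_+$, the mechanism $\theta_i$ outputs $\zeta_v$ with probability $\varepsilon_v$ when its input equals the values of $\zeta$ on the parents of $v$. All remaining probability, on all inputs, goes to $0$. The initial value of variable $i$ is $\zeta_{(i,0)}$ if $(i,0)\in K$, and $0$ otherwise. We compare the action sequences
$$(a^1,a^0,a^0,\dots)\qquad\text{and}\qquad(a^0,a^0,a^0,\dots).$$

Consider a component $F_N$ at step $t$, and let $U$ consist of $N+t$ and its ancestors. The component vanishes unless every vertex of $N+t$ has a nonzero value. A nonzero value at positive time requires all state parents to be nonzero and any action parent to equal $a^1$. So the component vanishes unless all state vertices of $U$ are nonzero and all its action vertices equal $a^1$. There are three cases.

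- If $U$ has no action vertex, the expectation is the same under both sequences.
- If $U$ has an action vertex at positive time, both expectations are zero.
- Otherwise $N$ is active, $t=\ell(N)$, and $U=H(N)$. The expectation under the second sequence is zero.

In the last case, each contributing outcome under the first sequence has the form $Z|_U=\zeta\circ\psi$ for a unique map $\psi:H(N)\to K$, since the values $\zeta_v$ are distinct. This map preserves variables, fixes vertices at time $0$, sends positive-time vertices into $K_+$, and sends each parent of $w$ to the corresponding parent of $\psi(w)$. Call maps with these properties *admissible*.

Because $U$ is closed under taking parents, the outcome belonging to an admissible $\psi$ has probability $\prod_{w\in H(N)_+}\varepsilon_{\psi(w)}$. The two returns agree by Lemma 7, so
$$\sum_{N\text{ active}}\gamma^{\ell(N)}\sum_{\psi\text{ admissible}}F_N(\zeta\circ\psi)\prod_{w\in H(N)_+}\varepsilon_{\psi(w)}=0.$$
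Here $F_N$ is evaluated on the values at $N^*$.

This is a polynomial identity in $\varepsilon$. The coefficient of $\prod_{v\in K_+}\varepsilon_v$ gives
$$\sum_{N,\psi}\gamma^{\ell(N)}F_N(\zeta\circ\psi)=0,\tag{4}$$
where the sum is over admissible maps that restrict to a bijection $H(N)_+\to K_+$. These maps are injective, and the set of them does not depend on $\zeta$. By continuity, (4) holds for all real values $\zeta_v$, including zero and repeated values.

The summand indexed by $(N,\psi)$ depends only on the coordinates in $\psi(N^*)$ and vanishes if one of them is zero. By uniqueness of the anchored decomposition, the summands with $\psi(N^*)=M^*$ add up to zero on their own.

Any such $\psi$ is onto $K$, since its image contains $M^*$ and is closed under taking parents. It is therefore an isomorphism. It preserves the time difference along each edge, so it shifts each component rigidly and is a matching. Conversely, every matching $N\to M$ is such a map. This proves (3).

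*2 implies 3.* The components $F_N$ with $N$ not active are exogenous. Matchings partition the active sets into equivalence classes. Choose $M$ in one class, and let $m\ge1$ be the number of matchings $M\to M$. Every $N$ in the class has exactly $m$ matchings $\psi:N\to M$. For each of them,
$$F_N(z)-\gamma^{\ell(N)-\ell(M)}F_N(z\circ\psi)$$
is a retiming. By (3), the sum of these retimings is $m\sum_NF_N$, with $N$ ranging over the class. Dividing by $m$ and summing over classes proves 3. ∎

*Remark.* The theorem does not depend on allowing irregular mechanisms. The construction uses finitely many values. We can replace its mechanisms by Gaussian mixtures centered at those values, with smooth weights that are constant near each relevant input. As the variances tend to zero, the laws of finite trajectories converge weakly, so the expected returns of $F$ converge. Preserving optimality for these smooth mechanisms therefore already implies (3).

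**Proof of Corollary 2.** If every variable has a parent, following parents from any vertex leads to time $0$. Every component of a history is then fixed by every matching, so $M^*=N^*$. Either $M=N$ and the retiming is zero, or $\{M,N\}=\{I'\times\{0\},I'\times\{1\}\}$ for some $I'\subseteq I$. In the latter case the lags differ by one, and (2) is a gradient.

For the converse, let $p$ be a noise variable and $b$ a variable of depth one. Without simultaneous edges, $(p,1)$ is not an ancestor of $(b,1)$, so (1) is a retiming. With $g(b,p)=\tanh(b)\tanh(p)$ it is continuous, normalized and not exogenous. Apply Lemma 8. ∎

### B.2 Discrete variables

We first isolate the role of the exogenous variables. The next lemma is also valid when there are none, in which case $x$ takes a single value.

**Lemma 11.** *Let each exogenous variable have a finite domain, have itself as its only parent, and have allowed moves as in Theorem 5. Let $g,g'$ be functions of allowed exogenous transitions. Suppose that for some fixed $T\ge0$,*
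$$\mathbb E\big[g(x_T,x_{T+1})+g'(x_{T+1},x_{T+2})\big]=0$$
*for all mechanisms and all $x_0$.*

1. *If $g'=0$, then $g=0$.*
2. *If $g=B-G_0$ and $g'=\gamma(G_1-B)$, where $G_0$ and $G_1$ vanish at $x=x'$, then $B=G_0=G_1$.*

*Proof.* Let $Q$ be the exogenous transition matrix. Its determinant is a polynomial in the mechanisms and equals $1$ when every variable stays put. So $Q$ is invertible on a dense set of mechanisms. Cancelling the $T$ initial factors of $Q$ and using continuity, we may assume $T=0$.

For each $x$, choose an allowed predecessor $\hat x$ that differs from $x$ in every coordinate, and put $u(x)=g(\hat x,x)$. For any allowed $x\to x'$, deterministic mechanisms can realize $\hat x\to x\to x'$. Hence $g'(x,x')=-u(x)$. Starting instead with $x\to x'$ gives $g(x,x')=u(x')$.

Part 1 follows. In part 2, $(G_1-G_0)(x,x')=u(x')-u(x)/\gamma$. Setting $x=x'$ gives $u=0$, so $g=g'=0$. ∎

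**Proof of Theorem 3.** Sufficiency was noted in Sections 3.2 and 4.1. For necessity, Lemma 8 lets us assume that $F$ is action-independent and normalized. We show that $F$ is exogenous.

*Step 1: reduction to a binary tree.* Mechanisms may ignore parents. We may therefore assume that each exogenous variable has only itself as a parent, and that each variable of depth $j$ has a single parent of depth $j-1$. The action counts as depth $0$.

We may also restrict to two actions and any two values of each variable. By Lemma 7, the restriction of $F$ is optimality-preserving. If all these restrictions are exogenous, then
$$F(x,y;x',y')=F(x,y;x',y)=F(x,y^\circ;x',y^\circ),$$
since each equality involves at most two values per variable. So we assume that actions and variables take values in $\{0,1\}$. A bar denotes coordinatewise negation.

*Step 2: the deepest layer.* We use induction on the number of endogenous variables. If there are none, there is nothing to prove. Otherwise let $D$ be the largest finite depth. *Layer $j$* is the set of variables of depth $j$, and $y[j]$ denotes their values.

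A variable $i$ in layer $D$ has no children. Hold it at a constant value $v$. By induction, $F$ equals an exogenous reward $G_{i,v}$ on transitions with $y_i=y_i'=v$. If layer $D$ has at least two variables, holding two of them constant shows that all the $G_{i,v}$ coincide. If it has just one, the relevant $G_{i,v}$ is determined by $y'[D]$.

In either case there is a function $G(y'[D];x,x')$, vanishing at $x=x'$, such that
$$F^\circ:=F-G\quad\text{is zero whenever some variable in layer }D\text{ keeps its value.}\tag{5}$$

*Step 3: isolating one time step.* The action $a_r$ generates layer $1$ at time $r+1$, then layer $2$ at time $r+2$, and so on. Call these values its *broadcast*. For fixed actions, the broadcasts are independent of each other and of the exogenous process. At step $t$, the broadcast of $a_r$ has *age* $b=t-r$, and it supplies the coordinates $y[b]$ and $y'[b+1]$, where these exist.

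We prove the following for $k=0,\dots,D-1$:

> $(\mathrm P_k)$ Apart from $x$ and $x'$, the reward $F$ depends only on $y[j]$ for $j\ge k$ and on $y'[j]$ for $j\ge k+1$.

The case $k=0$ is trivial. Assume $(\mathrm P_k)$ for some $k\le D-2$. The expected reward at step $t$ then depends on $a_r$ only if $k\le t-r\le D$. Take the mixed difference of the expected return with respect to $a_0$ and $a_{D-k}$. It is zero by Lemma 7, and only step $D$ contributes to it.

By part 1 of Lemma 11, this mixed difference is zero for each fixed $(x,x')$ separately. We fix that pair and omit it. We may also replace $F$ by $F^\circ$, because at step $D$ the term $G$ does not depend on $a_0$.

Let $\omega^b[j]$ be layer $j$ of the broadcast that has age $b$ at step $D$. Start this broadcast with action $b\bmod2$, for $k\le b\le D$. Let $\mathbb E_{pq}$ denote expectation after flipping the action of age $k$ if $p=1$, and the action of age $D$ if $q=1$. For all endogenous mechanisms,
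$$(\mathbb E_{00}-\mathbb E_{10})F^\circ=(\mathbb E_{01}-\mathbb E_{11})F^\circ.\tag{6}$$
Here $F^\circ=F^\circ(\omega^k[k],\omega^k[k+1],\rho)$, and $\rho$ collects $\omega^{k+1}[k+1]$ and the pairs $\omega^{j-1}[j],\omega^j[j]$ for $j\ge k+2$. For $k=0$ the first argument is absent.

*Step 4: removing the youngest broadcast.* We remove the second argument of $F^\circ$ and then the first, in two passes.

In the first pass, set $m=k+1$, fix any value $u$ of layer $k$ (omitted if $k=0$), and define
$$\Gamma=F^\circ(u,\omega^k[k+1],\rho)-F^\circ(\bar u,\omega^{k+1}[k+1],\rho).$$
The second term depends only on $u$ and $\rho$. So if $\Gamma\equiv0$ for every $u$, then $F^\circ$ does not depend on its second argument.

The second pass is needed only for $k\ge1$. Having dropped the second argument, set $m=k$ and define
$$\Gamma=F^\circ(\omega^k[k],\rho)-F^\circ(\omega^{k+1}[k],\rho).$$
If this is identically zero too, we obtain $(\mathrm P_{k+1})$. One argument covers both passes.

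For a variable in layer $j\ge m$, call its copy of age $\max(j,k+1)$ its *reference*. For a variable in layer $m$ or in a layer $j\ge k+2$, call the copy one step younger its *slot*. Then $\Gamma$ is a function of the references and slots. Comparing ages shows that
$$\text{no reference or slot is a proper descendant of a slot.}\tag{7}$$
Indeed, descendants lie in the same broadcast, while all references and slots in deeper layers are strictly older.

The *repeat set* of a configuration consists of the variables whose slot and reference have equal values. List the variables in order of depth. Order sets of variables by declaring $E'<E$ when the first variable in their symmetric difference belongs to $E$.

Suppose $\Gamma\not\equiv0$. Choose a configuration with $\Gamma\ne0$ whose repeat set $E$ is least. By (5), $E$ contains no variable in layer $D$.

Let each variable either copy or negate its parent. Make these choices from the top down, so that under the alternating actions every reference has its chosen value. In the first pass with $k\ge1$, also arrange $\omega^k[k]=u$. Call the resulting values *unperturbed*. They alternate with age, so each slot differs from its reference.

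Now modify the mechanism of each $i\in E$. Consider the unperturbed value of the parent of its slot. On that input, and only on that input, let $i$ make an *error* with probability $\varepsilon_i$, meaning that it outputs the opposite value.

A broadcast started by the action of age $k+1$ has no errors in layers up to $m$. Flipping the action of age $k$ therefore makes its broadcast agree with that of age $k+1$ in those layers. It does not affect $\rho$. Hence $(\mathbb E_{0q}-\mathbb E_{1q})F^\circ=\mathbb E_{0q}\Gamma$, and (6) becomes
$$\mathbb E_{00}\Gamma=\mathbb E_{01}\Gamma.\tag{8}$$

Expand both sides over patterns of errors, and compare the coefficients of $\prod_{i\in E}\varepsilon_i$. Only patterns with at most one error per variable can contribute.

Suppose that in such a pattern some $i\in E$ has no error at its slot, and take the first such $i$. All errors of earlier variables occur at slots. The references and slots of $i$ and of earlier variables have age less than $D$, so they do not depend on $q$. By (7), their parents have unperturbed values. These references are therefore unperturbed, and each of these slots repeats its reference exactly when it has an error. The resulting repeat set agrees with $E$ before $i$ and omits $i$. It is smaller than $E$, so $\Gamma=0$.

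The only remaining pattern has errors exactly at the slots of $E$. Its probability is $\prod_{i\in E}\varepsilon_i$ times factors of the form $1-\varepsilon_i$.

- For $q=0$, (7) shows that it produces the chosen configuration. Its contribution is nonzero.
- For $q=1$, the broadcast of age $D$ has no errors and starts with the same action as the broadcast of age $D-1$. The slots in layer $D$ are unperturbed by (7). So every variable in layer $D$ repeats, and $\Gamma=0$ by (5).

This contradicts (8). Thus $\Gamma\equiv0$ in both passes, and $(\mathrm P_{k+1})$ holds.

*Step 5: the last two broadcasts.* By $(\mathrm P_{D-1})$, we can write
$$F=F(y[D-1],y[D],y'[D];x,x'),$$
with the first argument absent if $D=1$. Fix values $u,w,v$ of the three endogenous arguments. Put $B=F(u,w,v;\cdot)$, $G_0=G(w;\cdot)$ and $G_1=G(v;\cdot)$.

Choose deterministic mechanisms under which action $1$ produces $(u,v)$ in the last two layers and action $0$ produces $(\bar u,w)$. The sequences $(0,1,1,1,\dots)$ and $(0,0,1,1,\dots)$ give different rewards only at steps $D$ and $D+1$. By (5), these rewards are $B,G_1$ for the first sequence and $G_0,B$ for the second.

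The expected returns agree, so part 2 of Lemma 11 gives $B=G_0=G_1$. Since $u,w,v$ were arbitrary, $F$ is exogenous. ∎

**Proof of Corollary 4.** If every variable is endogenous, Theorem 3 applies. Exogenous rewards are then constants, which are gradients. If variable $i$ is exogenous, $\mathbf 1\{s_i\ne s_i'\}$ is optimality-preserving, normalized and nonzero. By Lemma 8 it is not a gradient. ∎

### B.3 Transition graphs

**Proof of Theorem 5.** Only necessity needs proof. We may assume that each exogenous variable has only itself as a parent, and that each endogenous variable has itself and one parent of smaller depth. Let $V_\theta$ be the function from Lemma 7. It is the value function of a constant policy, so it is continuous in $\theta$.

We show by induction on depth that $V_\theta$ does not depend on any endogenous mechanism $\theta_i$. Let $\theta$ and $\tilde\theta$ differ only in the output distribution of $i$ on one input $u$, and put $\Delta=V_\theta-V_{\tilde\theta}$. Whenever $(s,a)$ does not supply that input,
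$$\Delta(s)=\gamma\,\mathbb E[\Delta(s')\mid s,a].\tag{9}$$

If the other parent of $i$ is the action, use an action different from the one in $u$. Then (9) holds at all states, and $\Delta=0$ by contraction.

Otherwise let $j$ be the other parent. By induction, we can change its mechanism in both $\theta$ and $\tilde\theta$ without changing $\Delta$. First let $j$ always stay put. Contraction in (9) gives $\Delta=0$ on $\{s_j\ne u_j\}$.

Next let $j$ move deterministically to $u_j$ from an allowed predecessor $v\ne u_j$. Fix an action, and let $A$ be the transition matrix of all the other variables when $s_j=v$. Then (9) gives
$$0=\Delta(v,\cdot)=\gamma A\,\Delta(u_j,\cdot).$$
The determinant of $A$ is a polynomial in the mechanisms and equals $1$ when all other variables stay put. So $\Delta=0$ for a dense set of pairs $(\theta,\tilde\theta)$, and hence for all pairs by continuity. Changing one input at a time completes the induction.

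Fix the exogenous mechanisms, and hence $V$. Any allowed move $y\to y'$ can be made deterministic without changing $V$. Therefore
$$V(x,y)=\mathbb E\big[F((x,y),a,(x',y'))+\gamma V(x',y')\mid x\big]\tag{10}$$
for every action and every allowed $y\to y'$. Deterministic exogenous mechanisms now show that $F$ is action-independent. We normalize it, which only adds a fixed potential to $V$.

Put $B=F(\cdot,y;\cdot,y')$, $G_0=F(\cdot,y;\cdot,y)$ and $G_1=F(\cdot,y';\cdot,y')$. Apply (10) twice along each of the paths $(y,y',y')$ and $(y,y,y')$, and subtract. Part 2 of Lemma 11, with $T=0$, gives $B=G_0=G_1$. Allowed moves connect all endogenous states, so $F$ is exogenous. ∎

### B.4 Regret

**Proof of Theorem 6.**

*Upper bound.* If $\pi$ is optimal for $R+F$, it is also optimal for $R+C(F)$. Hence
$$J_R(\pi')-J_R(\pi)\le J_{C(F)}(\pi)-J_{C(F)}(\pi')\le\frac{2\|C(F)\|_\infty}{1-\gamma}.$$

*Lower bound.* Let $h=\operatorname{Reg}(F)$. With $R=-F$, every policy is optimal for $R+F$. So the expected $F$-returns of any two stationary policies differ by at most $h$.

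In a discounted MDP with standard Borel states, finitely many actions and bounded measurable rewards, some stationary policy is optimal from every state among all history-dependent policies (Blackwell 1965). Applied to $F$ and $-F$, this extends the bound $h$ to any two action sequences with the same initial state. Constant mechanisms then give
$$|F(s,a,s')-F(s,a^\circ,s')|\le h.\tag{11}$$

Let $\sigma,\tau$ be trajectories that use only $a^\circ$, start in the same state, and have the same exogenous coordinates at all times. We claim that
$$\Big|\int_\sigma F-\int_\tau F\Big|\le h':=2\gamma^{1-D}h.\tag{12}$$

Prefix both trajectories with $D-1$ steps at their initial state, and change the first action of one of them. They agree at $(i,t)$ whenever $t<d(i)$. Perturb every coordinate by at most $\eta$, keeping exactly these equalities and making all other values distinct.

One set of deterministic mechanisms realizes both perturbed trajectories. To see this, note that the input of variable $i$ includes its previous value, which identifies the time. If its required outputs at time $t$ differ, then $t\ge d(i)$. For $t>d(i)$, its previous values differ. For $t=d(i)$, its parent on a path from $(*,0)$ differs. So no input is assigned two outputs. On all other inputs, let the mechanism output $0$.

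The two perturbed returns thus differ by at most $h$. Let $\eta\to0$, using continuity and dominated convergence. Restore the first action using (11), and remove the prefix. This proves (12), which also holds for $\tilde F$ because gradients cancel.

Omit the action $a^\circ$, and recall that $\tilde F(s,s)=0$. Apply (12) to trajectories that make one move and then stay put:
$$|\tilde F(x,y;x',y')-\tilde F(x,y;x',y^\circ)|\le h',\qquad|\tilde F(x,y^\circ;x,y)|\le h'.$$
Next compare $(x,y^\circ)\to(x,y)\to(x',y^\circ)$ with $(x,y^\circ)\to(x,y^\circ)\to(x',y^\circ)$, again staying put afterwards. Together with the second inequality, this gives
$$|\tilde F(x,y;x',y^\circ)-\tilde F(x,y^\circ;x',y^\circ)|\le2h'/\gamma.$$
Combining these bounds with (11),
$$\|C(F)\|_\infty\le h+h'+2h'/\gamma\le7\gamma^{-D}h.$$

*Sharpness.* Let $d(i)=D$ and $F=\sin(s_i')$. Then $C(F)=(\sin s_i'-\sin s_i)/(1-\gamma)$, which has norm $2/(1-\gamma)$. No action influences $F$ before step $D-1$. Therefore
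$$\operatorname{Reg}(F)\le\frac{2\gamma^{D-1}}{1-\gamma}=\gamma^{D-1}\|C(F)\|_\infty.\qquad∎$$
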